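# Optimization Paths Solve Regularized Problems to Statistical Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that gradient flow, gradient descent and Nesterov's accelerated method, run on a convex objective, approximately minimize its $L_2^2$ regularized version. The error is bounded by a symmetrized risk of the regularized estimator itself, averaged along the regularization path. The bound is deterministic, holds for all target parameters at once, and has a universal constant. It requires no strong convexity, and it has a converse. For a class of losses that we call balanced, the areas under the risk curves of gradient flow and of regularization agree up to a constant factor on every data set. This property characterizes the class. As applications, we obtain bias–variance bounds for non-quadratic losses that can be polynomially smaller than localized complexity bounds, and a transfer of test risk in logistic regression.

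## 1 Introduction

Models are often trained by running a gradient method on an unpenalized loss and stopping early. The usual explanation for their success is that the running time acts as an inverse $L_2^2$ penalty. If this explanation is accurate, then a risk bound for the penalized estimator, however it was proved, should imply one for the iterates.

For least squares, one line of work has largely confirmed this. Ali et al. [2019] show that the risk of gradient flow is at most $1.69$ times that of ridge regression in several settings. Wu et al. [2025b] prove a constant-factor comparison for random designs, and Pagliana and Rosasco [2019] analyze accelerated methods. These analyses use closed forms for the iterates.

A second line of work compares the two paths geometrically. Suggala et al. [2018] study their distance for strongly convex objectives and show that a convex objective can have paths with different limits. They ask which convex losses keep the paths close, and whether accelerated methods behave similarly. Ji et al. [2020] show that the limiting directions agree when there is no minimizer. For all smooth convex objectives, Wu et al. [2025a] bound the distance between the paths by $1/\sqrt2$ times the distance from the iterate to the initialization. Paik et al. [2026] compare the penalized objective values, with penalties that differ by a factor of four. The errors in the last two results depend on the norm of the estimator, which includes all the noise it has fitted. They can be much larger than its risk.

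A third line of work bounds the risk of the iterates directly, through stability [Hardt et al., 2016] or complexity measures [Lin et al., 2016, Wei et al., 2017, Schölpple et al., 2026]. The results often match known upper bounds for regularization, but they do not compare the actual risks of the two estimators.

In this work we bound the discrepancy between the paths by the risk along either path. Our contributions are the following. We prove such a bound for every differentiable convex objective and, under smoothness, for the last iterates of gradient descent (GD) and Nesterov's method. We show that its averaging weights are optimal and that it fails for mirror descent. We characterize the losses for which the two risk curves are equivalent on average. Finally, we derive consequences for regression and classification.

The proofs use several known devices. These are moving comparators from dynamic regret [Zinkevich, 2003], a potential of the kind used for optimized gradient methods [Kim and Fessler, 2016, Park et al., 2023], and Richardson extrapolation of a regularization path [Bach, 2021].

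## 2 Convex Loss

Let $f:\mathbb R^p\to\mathbb R$ be convex and differentiable, with Bregman divergence $D(a,b)=f(a)-f(b)-\langle\nabla f(b),a-b\rangle$. Fix $\theta_0$. The *regularization path* is
$$\underline\theta(\nu)=\operatorname*{argmin}_\theta F_\nu(\theta),\qquad F_\nu(\theta)=f(\theta)+\frac1{2\nu}\|\theta-\theta_0\|^2 .$$
We measure closeness to this path by
$$\operatorname{Gap}_\nu(\theta):=F_\nu(\theta)-\min F_\nu=D(\theta,\underline\theta(\nu))+\frac1{2\nu}\|\theta-\underline\theta(\nu)\|^2. \tag{1}$$

We consider three *optimization paths*. The first is gradient flow, $\dot\theta(t)=-\nabla f(\theta(t))$ with $\theta(0)=\theta_0$. For the other two, assume that $\nabla f$ is $L$-Lipschitz and that $0<\eta\le1/(2L)$. Given positive weights $\alpha_k$, let $A_k=\alpha_1+\dots+\alpha_k$ and $A_0=0$. Set $\theta^1=\theta_0$ and
$$A_k\theta^k=A_{k-1}\big(\theta^{k-1}-\eta\nabla f(\theta^{k-1})\big)+\alpha_k\Big(\theta_0-\sum_{j<k}\alpha_j\nabla f(\theta^j)\Big). \tag{2}$$
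The choice $\alpha_k=\eta$ gives GD. The choice $\alpha_k^2=\eta A_k$ gives the points at which the method of Nesterov [1983] evaluates gradients. Define
$$\nu_K=\frac1{A_K}\sum_{k\le K}A_{k-1}(\alpha_k+\eta).$$
Then $\nu_K=\eta(K-1)$ for GD, and $\nu_K\sim\eta K^2/8$ for Nesterov's method.

Throughout, an *output $\hat\theta$ with effective time $\nu$* means either $(\hat\theta,\nu)=(\theta(t),t)$ with $t>0$, or $(\hat\theta,\nu)=(\theta^K,\nu_K)$ with $K\ge2$ for one of these two methods.

**Theorem 1.** *Let $\hat\theta$ be an output with effective time $\nu$. For every $a\in\mathbb R^p$,*
$$\operatorname{Gap}_\nu(\hat\theta)\le 10\Big[f(a)+f(2\underline\theta(\nu)-a)-2f(\underline\theta(\nu))\Big]+\frac{54}{\nu}\|a-\theta_0\|^2 .$$

The bracket is a second difference. Directions in which $f$ is nearly affine therefore contribute little, however far the estimator moves along them.

To express the bound through the risk alone, fix any target $\theta^*\in\mathbb R^p$ and define
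$$R(\theta)=D(\theta,\theta^*),\qquad \bar R(\theta)=\max_{\pm}R\big(\theta^*\pm5(\theta-\theta^*)\big).$$
In a canonical generalized linear model with fixed design, $f-\mathbb Ef$ is affine. If $\theta^*$ minimizes $\mathbb Ef$, then $R$ is exactly the excess risk. For quadratic $f$ we have $\bar R=25R$. The following is our main result.

**Theorem 2.** *Let $\hat\theta$ be an output with effective time $\nu$. For every $\theta^*\in\mathbb R^p$,*
$$\operatorname{Gap}_\nu(\hat\theta)\le1600\,S(\nu),\qquad S(\nu):=\sum_{j\ge0}2^{-j}\,\bar R\big(\underline\theta(2^{-j}\nu)\big).$$

The right side is linear in the risks. Any bound on their expectations can be substituted, whatever the distribution of the data. We have not optimized the constants.

For the converse, note that every output can be written as
$$\hat\theta=\theta_0-\nu\int\nabla f\,d\mu \tag{3}$$
for a probability measure $\mu$ on the earlier iterates. For gradient flow and GD, $\mu$ is uniform in time. Appendix C treats Nesterov's method.

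**Theorem 3.** *If (3) holds, then*
$$\frac1\nu\|\hat\theta-\underline\theta(\nu)\|^2+D(\hat\theta,\underline\theta(\nu))+\int D(\underline\theta(\nu),\theta)\,d\mu(\theta)=\int D(\hat\theta,\theta)\,d\mu(\theta).$$
*Consequently, $\operatorname{Gap}_\nu(\hat\theta)\le2\bar R(\hat\theta)+\int\bar R\,d\mu$ for every $\theta^*$.*

The weights in Theorem 2 give the early part of the path a lasting contribution of order $1/\nu$. They cannot be made to decay faster.

**Lemma 1.** *Let $f(x,y)=\frac12(x_+^2+(x+y)_+^2)$, $\theta_0=(1,0)$ and $\theta^*=0$. Then $\liminf_{t\to\infty}t\operatorname{Gap}_t(\theta(t))>0$. However, for every sequence $\epsilon_j\to0$,*
$$\sum_j\epsilon_j2^{-j}\bar R(\underline\theta(2^{-j}t))=o(1/t).$$

**Comparison with norm-based bounds.** Taking $a=\underline\theta(\nu)$ in Theorem 1 gives a gap of order $\|\underline\theta(\nu)-\theta_0\|^2/\nu$. This is the scale of the bounds of Wu et al. [2025a] and Paik et al. [2026]. In least squares, noise along an eigendirection with eigenvalue $\lambda\ll1/\nu$ contributes to that quantity in proportion to $\nu\lambda$. It contributes to the risk, and hence to $S(\nu)$, in proportion to $(\nu\lambda)^2$. Section 3.2 shows that this difference can change the rate in the sample size.

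### 2.1 Mirror Descent

Let $\phi$ be a smooth, strongly convex mirror map. Mirror flow is given by $\frac{d}{dt}\nabla\phi(\theta(t))=-\nabla f(\theta(t))$, and the corresponding regularization path minimizes $f+\nu^{-1}D_\phi(\cdot,\theta_0)$. The identity in Theorem 3 carries over, with the squared distance replaced by $\langle\nabla\phi(\hat\theta)-\nabla\phi(\underline\theta(\nu)),\hat\theta-\underline\theta(\nu)\rangle$. Theorem 2 fails, even for nearly Euclidean $\phi$.

**Lemma 2.** *Let $0<\epsilon\le1/2$ and $N>0$. There are a convex quadratic $f$ on $\mathbb R^2$, a mirror map with $(1+\epsilon)^{-1}I\preceq\nabla^2\phi\preceq(1-\epsilon)^{-1}I$, and a time $t$ such that the mirror paths with $\theta_0=\theta^*=0$ satisfy $D(\theta(t),\underline\theta(t))>N\,S(t)$.*

## 3 Consequences for Excess Risk

### 3.1 General Analysis

To pass from a small gap to a small risk, we need a triangle inequality for $D$. Call $f$ *$\gamma$-balanced* if
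$$D(u-2v,u)\le\gamma\,D(u+v,u)\qquad\text{for all }u,v. \tag{4}$$
This is a doubling condition on the curvature. Related conditions appear in quasiconformal analysis [Kovalev and Maldonado, 2005].

Condition (4) is preserved, with the same $\gamma$, by positive combinations, affine substitutions and the addition of linear terms. An empirical risk built from a balanced scalar loss is therefore balanced for every design. Examples are losses with $0<m\le\ell''\le M$, the losses $|u|^q$ with $1<q<\infty$, and convex polynomials. The objective $f$ need not be strongly convex.

**Theorem 4.** *Let $f$ be $\gamma$-balanced. There is a constant $C$, depending only on $\gamma$, such that the following hold for every $\theta^*$.*

*i) Every output satisfies $R(\hat\theta)\le C\sum_{j\ge0}2^{-j}R(\underline\theta(2^{-j}\nu))$.*

*ii) Every output satisfies $R(\underline\theta(\nu))\le C\big(R(\hat\theta)+\int R\,d\mu\big)$.*

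*iii) For gradient flow and every $t>0$,*
$$\frac1C\int_0^tR(\underline\theta(\nu))\,d\nu\;\le\;\int_0^tR(\theta(s))\,ds\;\le\;C\int_0^tR(\underline\theta(\nu))\,d\nu .$$

Part iii) transfers lower bounds as well as upper bounds. The next theorem shows that its hypothesis is necessary.

**Theorem 5.** *Let $\ell:\mathbb R\to\mathbb R$ be convex and differentiable. Consider all objectives*
$$f(\theta)=\sum_{i=1}^nw_i\,\ell(\langle x_i,\theta\rangle+o_i)-\langle\xi,\theta\rangle,\qquad w_i>0.$$
*Theorem 4 iii) holds with a single constant for all such $f$ and all $\theta_0,\theta^*,t$ if and only if $\ell$ is balanced. If $\ell$ is not balanced, it fails already for $p=2$.*

### 3.2 Tighter Analysis for Linear Prediction

Let $f(\theta)=\frac1n\sum_i\ell_i(\langle x_i,\theta\rangle)$, with a fixed design and random twice continuously differentiable losses $\ell_i$. Take $\theta_0=0$. Let $\lambda_i$ be the eigenvalues of $\widehat\Sigma=\frac1n\sum_ix_ix_i^T$, and let $\theta_i^*$ be the coordinates of $\theta^*$ in its eigenbasis. Write $\|v\|_{\widehat\Sigma}^2=v^T\widehat\Sigma v$, and define
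$$\Phi(\nu)=\underbrace{\sum_i\frac{\lambda_i(\theta_i^*)^2}{1+\nu\lambda_i}}_{\text{Bias}}+\underbrace{\frac{\sigma^2}n\sum_i\Big(\frac{\nu\lambda_i}{1+\nu\lambda_i}\Big)^2}_{\text{Variance}} .$$

**Corollary 6.** *Suppose $0<m\le\ell_i''\le M$. Suppose the scores $\ell_i'(\langle x_i,\theta^*\rangle)$ are uncorrelated, with mean $0$ and variance $\sigma^2$. Then, with constants depending only on $m$ and $M$, every output with deterministic effective time $\nu$ satisfies*
$$\mathbb E\|\hat\theta-\theta^*\|_{\widehat\Sigma}^2+\mathbb E\operatorname{Gap}_\nu(\hat\theta)\lesssim\Phi(\nu).$$
*Moreover, gradient flow satisfies*
$$\frac1t\int_0^t\mathbb E\|\theta(s)-\theta^*\|^2_{\widehat\Sigma}\,ds\asymp\Phi(t).$$

This determines the averaged learning curve of gradient flow, up to constants, for every design and target. The gap also controls test error. If the test covariance satisfies $\Sigma\preceq c(\widehat\Sigma+I/\nu)$, then (1) gives $\|\hat\theta-\underline\theta(\nu)\|_\Sigma^2\lesssim c\operatorname{Gap}_\nu(\hat\theta)$.

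**Comparison with localized complexity bounds.** For $\|\theta^*\|\le1$, the rate of Wei et al. [2017] is obtained by balancing $1/\nu$ against $\frac{\sigma^2}n\sum_i\min(1,\nu\lambda_i)$. Corollary 6 squares each summand. For example, let $\sigma=1$, $\lambda_1=1$ and $\lambda_2=\dots=\lambda_n=1/n$, and let $\theta^*$ be the first eigenvector. The localized rate is $n^{-1/2}$. Here $\Phi(\nu)\lesssim1/\nu+1/n+\nu^2/n^2$, which gives $n^{-2/3}$. Nesterov's method attains this rate in $O(n^{1/3})$ steps.

**Comparison with stability.** The uniform stability of Nesterov's method can deteriorate exponentially in the number of steps on smooth convex losses [Attia and Koren, 2021]. Our argument never compares two runs of the algorithm. It gives the accelerated method the same guarantee as GD.

## 4 Classification Loss

The logistic loss is not balanced, but Theorem 2 still applies to it. Let
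$$f(\theta)=\frac1n\sum_i\log(1+e^{-y_i\langle x_i,\theta\rangle}),\qquad y_i\in\{\pm1\}.$$
Write $\pi_\theta(x)=(1+e^{-\langle x,\theta\rangle})^{-1}$ for the predicted probability, and set
$$T(\nu)=\sum_{j\ge0}2^{-j}\|\underline\theta(2^{-j}\nu)-\theta^*\|^2_{\widehat\Sigma}.$$

**Theorem 7.** *There is a universal constant $C$ such that the following hold for outputs with effective time $\nu$.*

*i) For every data set and every $\theta^*$, we have $\frac1n\sum_i(\pi_{\hat\theta}(x_i)-\pi_{\theta^*}(x_i))^2\le C\,T(\nu)$.*

*ii) Let the samples be i.i.d., with $x\sim\mathcal N(0,\Sigma)$ and any conditional law for $y$. Let $\mathcal E$ be the population logistic risk minus its infimum over $\theta$. Fix $\nu$ and $\theta^*$ with $\|\theta^*\|_\Sigma\le b$, and suppose $n\ge C\operatorname{tr}\big(\Sigma(\Sigma+I/\nu)^{-1}\big)$. There is $C_b$, depending only on $b$, such that with probability at least $1-2e^{-n/C}$,*
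$$T(\nu)\le1/C_b\quad\Longrightarrow\quad\mathcal E(\hat\theta)\le2\,\mathcal E(\underline\theta(\nu))+C_b\,T(\nu).$$

The in-sample errors in $T(\nu)$ can themselves be bounded by test errors. Deleting the $i$-th term of $f$ moves $\underline\theta(\nu)$ by at most $\nu\|x_i\|/n$, because $F_\nu$ is $1/\nu$-strongly convex. So the resulting estimator $\underline\theta^{-}(\nu)$ satisfies
$$\mathbb E\|\underline\theta(\nu)-\theta^*\|_{\widehat\Sigma}^2\le2\,\mathbb E\|\underline\theta^-(\nu)-\theta^*\|_\Sigma^2+2(\nu/n)^2\,\mathbb E\|x\|^4 .$$
The last term is quadratic in $\nu/n$, whereas stability bounds are linear in it.

## 5 Summary and Future Work

Gradient flow, GD and Nesterov's method solve the regularized problem to an accuracy set by the averaged risk of its solutions. For balanced losses this yields risk comparisons in both directions, and the equivalence of areas characterizes those losses.

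The comparison is with an average along the path. It does not transfer bias rates faster than $1/\nu$, and Lemma 1 shows that no general bound on the gap can do so. Our test risk results also require the empirical curvature, together with the penalty, to control the population covariance. Removing this requirement in the interpolation regime, and treating stochastic gradient methods, remain open.

## References

- A. Ali, J. Z. Kolter and R. J. Tibshirani. A continuous-time view of early stopping for least squares regression. *AISTATS*, 2019.
- A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021.
- H. Attouch. *Variational Convergence for Functions and Operators*. Pitman, 1984.
- F. Bach. On the effectiveness of Richardson extrapolation in data science. *SIAM J. Math. Data Sci.*, 2021.
- H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.
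- M. Hardt, B. Recht and Y. Singer. Train faster, generalize better. *ICML*, 2016.
- Z. Ji, M. Dudík, R. E. Schapire and M. Telgarsky. Gradient descent follows the regularization path for general losses. *COLT*, 2020.
- D. Kim and J. A. Fessler. Optimized first-order methods for smooth convex minimization. *Math. Program.*, 2016.
- L. V. Kovalev and D. Maldonado. Mappings with convex potentials and the quasiconformal Jacobian problem. *Illinois J. Math.*, 2005.
- J. Lin, L. Rosasco and D.-X. Zhou. Iterative regularization for learning with convex loss functions. *JMLR*, 2016.
- Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 1983.
- N. Pagliana and L. Rosasco. Implicit regularization of accelerated methods in Hilbert spaces. *NeurIPS*, 2019.
- S. Paik, K. Zhou, M. Telgarsky and R. J. Tibshirani. Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999, 2026.
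- C. Park, J. Park and E. K. Ryu. Factor-$\sqrt2$ acceleration of accelerated gradient methods. *Appl. Math. Optim.*, 2023.
- M. Schölpple, F. Liu and I. Steinwart. Self-regularized learning methods. arXiv:2603.17160, 2026.
- A. S. Suggala, A. Prasad and P. Ravikumar. Connecting optimization and regularization paths. *NeurIPS*, 2018.
- Y. Wei, F. Yang and M. J. Wainwright. Early stopping for kernel boosting algorithms: a general analysis with localized complexities. *NeurIPS*, 2017.
- J. Wu, P. L. Bartlett, M. Telgarsky and B. Yu. Benefits of early stopping in gradient descent for overparameterized logistic regression. *ICML*, 2025a.
- J. Wu, P. L. Bartlett, S. M. Kakade, J. D. Lee and B. Yu. Risk comparisons in linear regression: implicit regularization dominates explicit regularization. arXiv:2509.17251, 2025b.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

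# A Proof of Theorem 1

We first record the properties of the two discrete methods that the proof uses. Let $\tau_k=A_{k-1}(1+\eta/\alpha_k)$, so that $\nu_K=A_K^{-1}\sum_{k\le K}\alpha_k\tau_k$. Terms multiplied by $A_0$ are zero.

**Lemma 3.** *For both methods and $K\ge2$,*
$$\alpha_k^2\le\eta A_k,\qquad0=\tau_1\le\dots\le\tau_K\le2\nu_K,\qquad\nu_K\le A_K\le3\nu_K.$$
*Moreover, there is a probability vector $(q_j)_{1\le j<K}$ such that, for any vectors $p_j$ with partial sums $P_j=\sum_{i\le j}\alpha_ip_i$,*
$$\frac1{A_K}\sum_{k\le K}\big(\alpha_kP_{k-1}+\eta A_{k-1}p_{k-1}\big)=\sum_{j<K}q_jP_j. \tag{5}$$

*Proof.* For GD, $\tau_k=2\eta(k-1)$, $\nu_K=\eta(K-1)$ and $A_K=\eta K$. For $k\ge2$, the $k$-th summand in (5) is $A_kP_{k-1}-A_{k-1}P_{k-2}$. So the left side is $P_{K-1}$.

For Nesterov's method, $\alpha_k\ge\eta$ and $\tau_k=A_k-\eta$. Also
$$2\sum_{k\le K}\alpha_kA_k=A_K^2+\sum_{k\le K}\alpha_k^2\ge A_K(A_K+\eta),$$
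so $\tau_K/2\le\nu_K\le\tau_K$. Since $\nu_K\ge\nu_2=\eta$, we get $A_K=\tau_K+\eta\le3\nu_K$. Finally, $\eta A_{k-1}p_{k-1}=\alpha_{k-1}(P_{k-1}-P_{k-2})$. The sum in (5) therefore equals $\alpha_KP_{K-1}+\sum_{j<K}\alpha_jP_j$, whose weights add up to $A_K$. ∎

We now prove the Theorem. Write
$$r=\underline\theta(\nu),\qquad G=D(\cdot,r),\qquad v=-\nabla f(r)=\frac{r-\theta_0}\nu,\qquad h=\theta_0-a.$$
Then $G\ge0$ and $\nabla f=\nabla G-v$. The bracket in the Theorem equals $B:=G(a)+G(2r-a)$.

For $\tau\in[0,2\nu]$, put $c=1-\tau/\nu\in[-1,1]$ and $u=r+c(a-r)$. Since $\theta_0+\tau v=r+c(\theta_0-r)$ and $G$ is convex,
$$\theta_0+\tau v-u=c\,h,\qquad G(u)\le B. \tag{6}$$

**Discrete methods.** Let $G_k=G(\theta^k)$, $p_k=\nabla G(\theta^k)$ and $P_k=\sum_{j\le k}\alpha_jp_j$. Equation (2) becomes
$$A_k\theta^k-A_{k-1}\theta^{k-1}=\alpha_k(\theta_0+\tau_kv-P_{k-1})-\eta A_{k-1}p_{k-1}. \tag{7}$$
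Summing over $k$ and using (5) gives $\theta^K-r=-\sum_jq_jP_j$. Hence
$$\|\theta^K-r\|\le\Pi:=\max_{j\le K}\|P_j\|.$$

Let $c_k,u_k$ correspond to $\tau=\tau_k$. Convexity, smoothness and $\eta\le1/L$ give
$$G_k\le B+\langle p_k,\theta^k-u_k\rangle,\qquad G_k-G_{k-1}\le\langle p_k,\theta^k-\theta^{k-1}\rangle-\frac\eta2\|p_k-p_{k-1}\|^2 .$$
Add these with weights $\alpha_k$ and $A_{k-1}$, and substitute (6) and (7). The vector $v$ cancels, leaving
$$A_kG_k-A_{k-1}G_{k-1}\le\alpha_kB+\alpha_k\langle p_k,c_kh-P_{k-1}\rangle-\frac{\eta A_{k-1}}2\big(\|p_k\|^2+\|p_{k-1}\|^2\big).$$
Define $E_0=0$ and
$$E_k=A_k\Big(G_k-\frac\eta2\|p_k\|^2\Big)+\frac12\|P_k\|^2.$$
Using $-2\alpha_k\langle p_k,P_{k-1}\rangle=\|P_{k-1}\|^2-\|P_k\|^2+\alpha_k^2\|p_k\|^2$ and $\alpha_k^2\le\eta A_k$, we obtain
$$E_k-E_{k-1}\le\alpha_kB+c_k\langle P_k-P_{k-1},h\rangle .$$

The sequence $c_k$ is nonincreasing in $[-1,1]$. Summation by parts therefore bounds every partial sum of the last term by $3\|h\|\Pi$. Since $G$ is nonnegative and $L$-smooth, we also have $\eta\|p_k\|^2\le2\eta LG_k\le G_k$. Thus, for all $k\le K$,
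$$\tfrac12\big(A_kG_k+\|P_k\|^2\big)\le E_k\le A_KB+3\|h\|\Pi\le A_KB+9\|h\|^2+\tfrac14\Pi^2. \tag{8}$$
Maximizing over $k$ gives $\Pi^2\le4A_KB+36\|h\|^2$. Inserting this in (8) gives the same bound for $A_KG_K$. Since $\nu\le A_K\le3\nu$,
$$\operatorname{Gap}_\nu(\theta^K)\le G_K+\frac{\Pi^2}{2\nu}\le10B+\frac{54}\nu\|h\|^2 .$$

**Gradient flow.** Let $p(s)=\nabla G(\theta(s))$ and $P(s)=\int_0^sp$. Then $\theta(s)=\theta_0+sv-P(s)$, and in particular $\theta(\nu)-r=-P(\nu)$. Let $c(s),u(s)$ correspond to $\tau=2s$, and set $E(s)=sG(\theta(s))+\frac12\|P(s)\|^2$. By convexity and (6),
$$\dot E=G(\theta)+\langle p,sv-sp+P\rangle\le B+\langle p,\theta-u+sv+P\rangle=B+c\langle\dot P,h\rangle .$$
Integration by parts gives (8), with $s$ and $\nu$ in place of $A_k$ and $A_K$. The rest of the argument is unchanged. ∎

# B Proof of Theorem 2

Translate so that $\theta^*=0$. If $\sum_i|c_i|\le5$, then $\sum_ic_i\theta_i$ lies in the convex hull of the points $\pm5\theta_i$. Hence
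$$R\Big(\sum_ic_i\theta_i\Big)\le\max_i\bar R(\theta_i). \tag{9}$$
The comparator is obtained by extrapolating the regularization path linearly back to time zero.

**Lemma 4.** *The point $a=2\underline\theta(\nu/2)-\underline\theta(\nu)$ satisfies $\|a-\theta_0\|^2\le28\,\nu S(\nu)$.*

*Proof.* Let $r_j=\underline\theta(2^{-j}\nu)$ and $h_j=\theta_0-2r_{j+1}+r_j$. The optimality conditions $r_j=\theta_0-2^{-j}\nu\nabla f(r_j)$ give
$$h_j=2^{-j}\nu\big(\nabla R(r_{j+1})-\nabla R(r_j)\big).$$
On the other hand, $w_j:=h_j-h_{j+1}=r_j-3r_{j+1}+2r_{j+2}$. Since $R$ is convex and nonnegative,
$$\|h_j\|^2-\|h_{j+1}\|^2\le2\langle h_j,w_j\rangle\le2^{1-j}\nu\big[R(r_{j+1}+w_j)+R(r_j-w_j)\big].$$
The two arguments are $r_j-2r_{j+1}+2r_{j+2}$ and $3r_{j+1}-2r_{j+2}$. By (9), the right side is at most
$$4\nu\,2^{-j}\big[\bar R(r_j)+\bar R(r_{j+1})+\bar R(r_{j+2})\big].$$
Since $r_j\to\theta_0$, we have $h_j\to0$. Summing over $j$ gives $\|h_0\|^2\le4\nu(1+2+4)S(\nu)$. ∎

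Apply Theorem 1 with this $a$. The functions $f$ and $R$ have the same second differences. By (9), the bracket is therefore at most
$$R(2r_1-r_0)+R(3r_0-2r_1)\le2\max\{\bar R(r_0),\bar R(r_1)\}\le4S(\nu).$$
Thus $\operatorname{Gap}_\nu(\hat\theta)\le(40+54\cdot28)S(\nu)\le1600\,S(\nu)$. ∎

# C Proof of Theorem 3

We first verify (3) for the discrete methods. Summing (2) and applying (5) with $p_j=\nabla f(\theta^j)$ gives
$$\theta^K=\theta_0-\sum_{j<K}q_j\sum_{i\le j}\alpha_i\nabla f(\theta^i).$$
The weights are nonnegative. Applying (5) with $p_j\equiv1$ shows that they add up to $\nu_K$.

Now let $r=\underline\theta(\nu)$. Integrate the three-point identity
$$D(\hat\theta,\theta)=D(\hat\theta,r)+D(r,\theta)+\langle\nabla f(r)-\nabla f(\theta),\hat\theta-r\rangle$$
against $\mu$. Since $\nabla f(r)-\int\nabla f\,d\mu=(\hat\theta-r)/\nu$, this gives the stated identity.

In particular, $\operatorname{Gap}_\nu(\hat\theta)\le\int D(\hat\theta,\theta)\,d\mu$. Moreover,
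$$D(\hat\theta,\theta)\le D(\hat\theta,\theta)+D(2\theta-\hat\theta,\theta)=R(\hat\theta)+R(2\theta-\hat\theta)-2R(\theta). \tag{10}$$
By (9), this is at most $2\bar R(\hat\theta)+\bar R(\theta)$. ∎

# D Proof of Theorem 4

In this section, implicit constants depend only on $\gamma$.

**Lemma 5.** *Fix $u$ and let $g(v)=D(u+v,u)$. If $\sum_i|c_i|\le16$, then $g(\sum_ic_iv_i)\lesssim\max_ig(v_i)$. Moreover,*
$$|\langle\nabla g(v),w\rangle|\lesssim g(v)+g(w),\qquad D(a,b)\asymp D(b,a),\qquad D(a,c)\lesssim D(a,b)+D(b,c).$$

*Proof.* The function $g$ is nondecreasing along rays from $0$. Iterating (4) therefore gives $g(\pm16v)\lesssim g(v)$, and convexity gives the first claim. The second follows from $|\langle\nabla g(v),w\rangle|\le\max_\pm g(v\pm w)$.

Inequality (10), with target $u$, now gives $D(a,b)\lesssim D(a,u)+D(b,u)$ for all $a,b,u$. Taking $u=a$ proves the approximate symmetry, and the triangle inequality follows. ∎

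In particular $\bar R\asymp R$. Parts i) and ii) follow from Theorems 2 and 3 and Lemma 5.

For part iii), let $I_{\rm opt}$ and $I_{\rm reg}$ be the integrals of $R$ along the optimization and regularization paths. We show that both are comparable to
$$Q=\inf\big\{\|a-\theta_0\|^2+tR(a)+tR(\underline\theta(\nu)):a\in\mathbb R^p,\ \nu\in[t/2,t]\big\}.$$

**Part 1: $Q\lesssim I_{\rm reg}$.** We have $\int_{t/2}^tS(\nu)\,d\nu=\int_0^t\bar R(\underline\theta(s))\,ds$. So $S(\nu)\lesssim I_{\rm reg}/t$ for some $\nu\in[t/2,t]$. Take the point $a$ of Lemma 4, which also satisfies $R(a)\le2S(\nu)$.

**Part 2: $Q\lesssim I_{\rm opt}$.** By averaging, choose $\nu\in[t/2,t]$ with
$$R(\theta(\nu))+R(\theta(\nu/2))\le6I_{\rm opt}/t.$$
Part ii) gives $R(\underline\theta(\nu))\lesssim I_{\rm opt}/t$.

Let $u(s)$ be the affine curve that agrees with $\theta(s)$ at $s=\nu/2$ and $s=\nu$. Then $R(u(s))\lesssim I_{\rm opt}/t$ on $[0,\nu]$. The difference $e=\theta-u$ satisfies $e(\nu)=0$ and
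$$\dot e(s)=\frac2\nu\int_{\nu/2}^\nu\nabla R(\theta(s'))\,ds'-\nabla R(\theta(s)).$$
By Lemma 5, $|\langle\dot e(s),e(s)\rangle|\lesssim R(\theta(s))+I_{\rm opt}/t$. Integrating over $[0,\nu]$ gives $\|e(0)\|^2\lesssim I_{\rm opt}$. Take $a=u(0)$.

For the remaining two parts, fix $a$ and $\nu\in[t/2,t]$, and let $q$ be the corresponding value in the definition of $Q$. Use the notation $r,G,v,h,B$ of Appendix A, and let $c(s),u(s)$ correspond to $\tau=s\in[0,t]$. By Lemma 5,
$$tB+\|h\|^2\lesssim q,\qquad R\lesssim G+R(r).$$
It therefore suffices to show that the integral of $G$ along each path is $O(q)$.

**Part 3: $I_{\rm opt}\lesssim q$.** With $p$ and $P$ as in Appendix A, equation (6) gives $P=u-\theta+ch$. Hence
$$\frac{d}{ds}\tfrac12\|P\|^2=\langle p,u-\theta\rangle+c\langle p,h\rangle\le B-G(\theta)+c\langle\dot P,h\rangle .$$
Let $\Pi=\max_{s\le t}\|P(s)\|$. Integration by parts gives
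$$\tfrac12\|P(s)\|^2+\int_0^sG(\theta(s'))\,ds'\le tB+3\|h\|\Pi .$$
This implies $\Pi^2\lesssim q$, and then $\int_0^tG(\theta(s))\,ds\lesssim q$.

**Part 4: $I_{\rm reg}\lesssim q$.** Put $z(s)=\theta_0+sv$ and
$$V(s)=\min_\theta\Big\{sG(\theta)+\tfrac12\|\theta-z(s)\|^2\Big\}.$$
The minimizer is $\underline\theta(s)$. Testing with $u(s)$ gives $0\le V(s)\le tB+\frac12\|h\|^2\lesssim q$. So both $sG(\underline\theta(s))$ and $\|z(s)-\underline\theta(s)\|^2$ are $O(q)$. The envelope theorem gives
$$V'(s)=G(\underline\theta(s))+\langle z(s)-\underline\theta(s),v\rangle .$$
Now $z(s)-\underline\theta(s)=s\nabla G(\underline\theta(s))$ and $\nu v=(r-a)-h$. By Lemma 5,
$$\nu\,|\langle z(s)-\underline\theta(s),v\rangle|\lesssim s\big(G(\underline\theta(s))+G(a)\big)+\|z(s)-\underline\theta(s)\|\,\|h\|\lesssim q .$$
Since $t\le2\nu$, integrating $V'$ gives $\int_0^tG(\underline\theta(s))\,ds\lesssim q$. ∎

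# E Proof of Theorem 5

Sufficiency follows from Theorem 4. For necessity, we first show that an unbalanced loss can approximate a hard constraint. Write $D_\ell$ for the Bregman divergence of $\ell$.

**Lemma 6.** *If $\ell$ is not balanced, there are functions $\chi_N(s)=w_ND_\ell(u_N+sv_N,u_N)$, with $w_N>0$, such that $\chi_N(s)\to0$ for $s\ge0$ and $\chi_N(s)\to\infty$ for $s<0$.*

*Proof.* It suffices to find, for each integer $N\ge1$, a pair $u,v$ with
$$D_\ell(u-v/N,u)>N^2D_\ell(u+Nv,u).$$
We then choose $w_N$ so that $\chi_N(-1/N)=N$, which forces $\chi_N(N)\le1/N$.

Suppose that no such pair exists for some $N$, and put $\Lambda=N^2$. Then $D_\ell(u-v,u)\le\Lambda D_\ell(u+\Lambda v,u)$ for all $u,v$. Let $\rho$ be the measure $\ell''$, and let $\rho[a,b]$ denote the mass between $a$ and $b$, in either order. Since
$$\tfrac12|v|\,\rho[u,u+v/2]\le D_\ell(u+v,u)\le|v|\,\rho[u,u+v],$$
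we get $\rho(I)\le2\Lambda^2\rho(J)$ for adjacent intervals with $|J|=2\Lambda|I|$.

Extend $[u,u+v/2]$ towards $u-2v$ in $8\Lambda$ steps of length $|v|/(4\Lambda)$. Each step multiplies the mass by at most $1+2\Lambda^2$. Therefore
$$D_\ell(u-2v,u)\le4(1+2\Lambda^2)^{8\Lambda}D_\ell(u+v,u),$$
so $\ell$ is balanced, a contradiction. ∎

We use the following standard result [Attouch, 1984, Theorem 3.26; Brezis, 1973, Theorem 3.16]. Suppose proper closed convex functions on $\mathbb R^p$ epi-converge to a proper closed convex function, and $\theta_0$ lies in all their domains. Then their regularization paths converge pointwise, and their subgradient flows converge uniformly on bounded time intervals.

Let $\ell$ be unbalanced. It is not affine, so we can choose $\psi(y)=D_\ell(u+yv,u)$ with $\psi(1/8)>0$. Take $\theta_0=\theta^*=0$ and
$$f_N(x,y)=W_N(x,y)+\delta\psi(y)-2x+y,\qquad W_N(x,y)=\chi_N(y)+\chi_N(1+y-x).$$
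Up to an additive constant, $f_N$ has the required form. As $N\to\infty$, it epi-converges to $\delta\psi(y)-2x+y$ restricted to the set $\{y\ge0,\ y\ge x-1\}$.

For $\delta=0$, the limiting flow moves with velocity $(2,0)$ until time $1/2$, and with velocity $(\frac12,\frac12)$ afterwards. Thus $y(s)\ge0.2$ on $[0.9,1]$. Fix $\delta>0$ small enough that the limiting flow has $y(s)\ge0.15$ there. For large $N$, the flow of $f_N$ then satisfies
$$\int_0^1R(\theta(s))\,ds\ge\delta\psi(1/8)/10 .$$

For $\nu\le1$, the limiting regularization path is $(\min(2\nu,1),0)$. Indeed, this point is the projection of $(2\nu,-\nu)$ onto the constraint set, and the nonnegative term $\psi(y)$ vanishes at it. Comparing $F_\nu$ at its minimizer and at this limit shows that $W_N(\underline\theta(\nu))\to0$. Since $\chi_N(1)\to0$ and $0\le\chi_N'(1)\le\chi_N(2)\to0$, we get $R(\underline\theta(\nu))\to0$.

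Finally, $F_\nu(\underline\theta(\nu))\le F_\nu(0)=\chi_N(1)$. This bounds $\underline\theta(\nu)$ and $R(\underline\theta(\nu))$ uniformly in $N$ and $\nu\le1$. By dominated convergence, $\int_0^1R(\underline\theta(\nu))\,d\nu\to0$, so the ratio of the two integrals is unbounded. ∎

# F Proof of Corollary 6

The objective is $(4M/m)$-balanced, and $R(\theta)\asymp\|\theta-\theta^*\|^2_{\widehat\Sigma}$. Let $e=\underline\theta(\nu)-\theta^*$, and let $H$ be the average Hessian on the segment from $\theta^*$ to $\underline\theta(\nu)$. Then $m\widehat\Sigma\preceq H\preceq M\widehat\Sigma$, and optimality gives
$$(I+\nu H)e=b:=-\nu\nabla f(\theta^*)-\theta^*.$$
Restrict to the common range of $H$ and $\widehat\Sigma$. Since inversion reverses the matrix order,
$$e^THe=b^T(H^{-1}+2\nu I+\nu^2H)^{-1}b\asymp b^T\widehat\Sigma(I+\nu\widehat\Sigma)^{-2}b .$$
The vector $\nabla f(\theta^*)$ has mean $0$ and covariance $\sigma^2\widehat\Sigma/n$. Hence
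$$\mathbb ER(\underline\theta(\nu))\asymp\sum_i\frac{\lambda_i(\theta_i^*)^2}{(1+\nu\lambda_i)^2}+\frac{\sigma^2}n\sum_i\Big(\frac{\nu\lambda_i}{1+\nu\lambda_i}\Big)^2 .$$

The second term increases with $\nu$, and it changes by a factor of at most $4$ when $\nu$ is halved. For the first term we use
$$\sum_{j\ge0}\frac{2^{-j}}{(1+2^{-j}x)^2}\le2\int_0^1\frac{ds}{(1+sx)^2}=\frac2{1+x}.$$
It follows that $\mathbb ES(\nu)\lesssim\Phi(\nu)$ and $\frac1t\int_0^t\mathbb ER(\underline\theta(\nu))\,d\nu\asymp\Phi(t)$. Theorems 2 and 4 complete the proof. ∎

# G Proof of Theorem 7

The logistic loss has $\ell''\le1/4$, so $\bar R(\theta)\le\frac{25}8\|\theta-\theta^*\|^2_{\widehat\Sigma}$. Theorem 2 gives
$$\operatorname{Gap}_\nu(\hat\theta)\le5000\,T(\nu).$$

**Part i).** The divergence $D(\hat\theta,\underline\theta(\nu))$ is the average Kullback–Leibler divergence between the two fitted label distributions. Pinsker's inequality gives
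$$\frac1n\sum_i\big(\pi_{\hat\theta}(x_i)-\pi_{\underline\theta(\nu)}(x_i)\big)^2\le\tfrac12\operatorname{Gap}_\nu(\hat\theta).$$
The sigmoid is $1/4$-Lipschitz and $\|\underline\theta(\nu)-\theta^*\|^2_{\widehat\Sigma}\le T(\nu)$. The triangle inequality gives the claim.

**Part ii).** Let $d=\operatorname{tr}(\Sigma(\Sigma+I/\nu)^{-1})$ and $U=\{v:\|v\|_\Sigma=1,\ \|v\|^2\le\nu\}$. The function $\varphi(s)=\min\{1,(4|s|-1)_+\}$ is $4$-Lipschitz, and $\mathbb E\varphi(\langle x,v\rangle)\ge0.6$ on $U$. Since $v^T(\Sigma+I/\nu)v\le2$ on $U$, symmetrization and contraction give
$$\mathbb E\sup_{v\in U}\Big[\mathbb E\varphi(\langle x,v\rangle)-\frac1n\sum_i\varphi(\langle x_i,v\rangle)\Big]\le8\sqrt{2d/n}.$$
This is at most $0.05$ if $C$ is large. By McDiarmid's inequality, with probability at least $1-e^{-n/200}$, every $v\in U$ has $|\langle x_i,v\rangle|\ge1/4$ for at least $n/2$ indices. A chi-squared tail bound gives $\|\theta^*\|_{\widehat\Sigma}\le2b$ with probability at least $1-e^{-n/2}$. We work on these two events and assume $T(\nu)\le1$.

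Then $\|\underline\theta(\nu)\|_{\widehat\Sigma}\le2b+1$. So at least $3n/4$ indices satisfy $|\langle x_i,\underline\theta(\nu)\rangle|\le4b+2$. Let $\Delta=\hat\theta-\underline\theta(\nu)$ and $c_b=\frac12\min_{|u|\le4b+3}\ell''(u)$. Each such index contributes at least $\frac{c_b}n\min\{\langle x_i,\Delta\rangle^2,1\}$ to $D(\hat\theta,\underline\theta(\nu))$.

If $\|\Delta\|^2\ge\nu\|\Delta\|_\Sigma^2$, then (1) gives $\|\Delta\|_\Sigma^2\le2\operatorname{Gap}_\nu(\hat\theta)$. Otherwise $\Delta/\|\Delta\|_\Sigma\in U$. At least $n/4$ indices then have both properties above, so
$$\operatorname{Gap}_\nu(\hat\theta)\ge\frac{c_b}4\min\Big\{\frac{\|\Delta\|_\Sigma^2}{16},1\Big\}.$$
For $C_b$ large enough, in both cases $T(\nu)\le1/C_b$ implies $\|\Delta\|_\Sigma^2\le C_bT(\nu)$.

Finally, $\nabla^2\mathcal E\preceq\Sigma/4$, so
$$\mathcal E(\underline\theta(\nu)+\Delta)+\mathcal E(\underline\theta(\nu)-\Delta)\le2\mathcal E(\underline\theta(\nu))+\tfrac14\|\Delta\|_\Sigma^2 .$$
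The claim follows because $\mathcal E\ge0$. ∎

# H Proofs of Lemmas 1 and 2

Both proofs use the bound $\sum_{j\ge0}\min\{2^{-j}x,\,2^j/x\}\le4$ for $x>0$.

## H.1 Proof of Lemma 1

The optimality conditions give
$$\underline\theta(\nu)=\frac{(1+\nu,\,-\nu)}{1+3\nu+\nu^2}.$$
So $\underline\theta(\nu)\to0$ and $\bar R(\underline\theta(\nu))\lesssim\min\{1,\nu^{-2}\}$. Therefore
$$t\sum_j|\epsilon_j|2^{-j}\bar R(\underline\theta(2^{-j}t))\lesssim\sum_j|\epsilon_j|\min\{2^{-j}t,\,2^j/t\}.$$
Each term tends to zero as $t\to\infty$, and the terms with $j\ge J$ add up to at most $4\sup_{j\ge J}|\epsilon_j|$. So the sum tends to zero.

Along the flow, $\dot y=-(x+y)_+\le0$ and $\dot y(0)=-1$. Hence $y(t)\le y(1)<0$ for $t\ge1$. By (1), $\liminf_t t\operatorname{Gap}_t(\theta(t))\ge y(1)^2/2$. ∎

## H.2 Proof of Lemma 2

Let $\phi$ be the convex conjugate of
$$\phi^*(w)=\tfrac12\|w\|^2+\epsilon\sin w_1\sin w_2 .$$
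We have $\|\nabla^2\phi^*-I\|\le\epsilon$, so $\phi$ has the required Hessian bounds. Take $f(x,y)=\frac\Lambda2x^2-\omega y$, for which $R=\frac\Lambda2x^2$. In the coordinates $w=\nabla\phi(x,y)$, we have $x=w_1+\epsilon\cos w_1\sin w_2$.

On the regularization path, $w_1=-\nu\Lambda x$, so $|x|\le\epsilon/(1+\nu\Lambda)$. For $t\in[\frac12,1]$ this gives
$$S(t)\le\frac{25\epsilon^2}{2t}\sum_j\frac{2^{-j}t\Lambda}{(1+2^{-j}t\Lambda)^2}\le100\,\epsilon^2 .$$

On the mirror flow, $w_2=\omega t$ and $\dot w_1=-\Lambda x$. Thus $|w_1|\le\epsilon$, and $w_1$ is $2\epsilon\Lambda$-Lipschitz uniformly in $\omega$. Expanding $x^2$ and integrating the oscillating terms by parts gives
$$\liminf_{\omega\to\infty}\int_{1/2}^1x^2\,dt\ge\frac{\epsilon^2\cos^2\epsilon}4>\frac{\epsilon^2}8 .$$
For large $\omega$, some $t\in[\frac12,1]$ therefore has $R(\theta(t))\ge\Lambda\epsilon^2/8$. At this time,
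$$D(\theta(t),\underline\theta(t))\ge\tfrac12R(\theta(t))-R(\underline\theta(t))\ge(\Lambda/16-100)\,\epsilon^2 .$$
Taking $\Lambda>1600(N+1)$ completes the proof. ∎
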